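\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\xz}{\xi(\varnothing)}
\newcommand{\dt}{\Delta t}
\begin{document}
\title{The Exact Deterministic Competitive Ratio of Online UAV Ride-Hitching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A slowly recharging unmanned aerial vehicle (UAV) can shorten its trip along
a line by riding on trucks. In the online model of Li, Li, Duan and Lee, each
ride is announced a time $\dt$ before it departs, may have any length, and
must be accepted or rejected at once. They bound the competitive ratio from
below, and argue that their algorithm $\dt$-\textsc{Adaptive} is
asymptotically optimal as $\dt$ grows. We give a short proof of a stronger
statement: for every $\dt$ in their range and every limit on truck speed,
$\dt$-\textsc{Adaptive} is exactly optimal among deterministic algorithms.
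The proof computes the fastest journey that any input allows, and offers the
single ride of this journey in small pieces. It yields the ratio in closed
form and implies their lower bound theorem in full. It also shows that their
formula for the upper bound is false in general. For trucks of one common
speed, slower than the UAV, that formula is valid exactly when $\dt=0$ or
$(\beta-2\alpha)\dt\ge 2P_0$. Here $\alpha$, $\beta$ and $P_0$ are the
charging rate, the consumption rate and the initial energy.
\keywords{Ride-hitching \and Online algorithm \and Competitive ratio.}
\end{abstract}

\section{Introduction}
A delivery drone spends energy in flight much faster than a solar panel
restores it, so a long trip includes long stops. A truck going the same way
lets the drone advance while it recharges. Trucks announce their trips only a
short time ahead, however, and a commitment to one truck may exclude a better
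one. Li, Li, Duan and Lee~\cite{LLDL} modelled this as an online problem and
asked how much time is lost by not knowing the future.

\textbf{Related works.} Two lines of research are relevant. \textit{The first
line} concerns UAVs that ride on ground vehicles. The closest work
is~\cite{LLDL}. Besides an offline algorithm, which we do not revisit, it
gives a lower bound for deterministic online algorithms (Theorem~3 there) and
upper bounds for the algorithms \textsc{MyopicHitching} and
$\dt$-\textsc{Adaptive} (Theorems~4 and~5 there). Its main conclusion is that
the latter algorithm is near-optimal. The lower bound is argued through three
families of unit-length rides, and the upper bound through cases on the first
ride where the algorithm and the optimum disagree. We were unable to consult
the journal version~\cite{journal}, so all comparisons refer to the arXiv
text. Ruan, Duan and Huang~\cite{RDH} study the choice among vehicles that
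head in different directions. \textit{The second line} is online interval
scheduling without preemption, studied by Lipton and Tomkins~\cite{LT};
see~\cite{BHM} for recent results with advance notice. A standard adversary
in such problems lets the algorithm commit to a short job and then releases a
long conflicting one, as in~\cite[Theorem~9]{CEMSS}.

We borrow that device, which is also akin to the hook ride of~\cite{LLDL}.
From~\cite{LLDL} we further take the model, the energy balance behind its
Lemma~1, and the observation that its algorithms never do worse than
travelling alone. Everything we use is proved below.

Our contributions, all within the model of Section~\ref{sec:model}, are as
follows. The two principal proofs are in the Appendix.
\begin{itemize}
\item We identify one journey, with a single ride, whose duration $T^*$ is a
lower bound on the offline optimum of every input (Lemma~\ref{lem:ideal}).
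\item One adversary, which cuts that ride into short pieces, shows that no
deterministic algorithm has a ratio below $\xz/T^*$, where $\xz$ is the travel
time without trucks (Theorem~\ref{thm:lower}). This implies and strictly
improves Theorem~3 of~\cite{LLDL}.
\item $\dt$-\textsc{Adaptive} has ratio exactly $\xz/T^*$
(Theorem~\ref{thm:upper}). Thus its near-optimality is in fact exact
optimality.
\item The formula in Theorem~5 of~\cite{LLDL} cannot be proved as printed,
because two rides refute it (Example~\ref{ex}). We prove it for all
parameters for which it is true (Corollary~\ref{cor:upper}).
\end{itemize}

\section{Problem Formulation}\label{sec:model}
We use the model of~\cite{LLDL}. The UAV starts at location $0$ at time $0$
with energy $P_0\ge0$, and has to reach location $a$. At each moment it
waits, flies at speed $v_0$, or rides a truck. It always gains energy at rate
$\alpha>0$, with no storage limit, and it spends energy at rate $\beta>\alpha$
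while flying. Its energy must stay nonnegative. We assume
$P_0<(\beta-\alpha)a/v_0$, so a nonstop flight is impossible.

A ride $V_i=(r_i,t_i,o_i,d_i,v_i)$ is released at time $r_i\ge0$. It leaves
$o_i$ at time $t_i$ and goes to $d_i$ at speed $v_i$, where
$0\le o_i<d_i\le a$. To take it, the UAV boards at time $t_i$ and stays on
until $d_i$. There is no minimum length for a ride. Speeds lie in $[v,u]$,
where $0<v<v_0$ and $u\ge v$ is arbitrary. Only the smallest speed $v$ is
named in~\cite{LLDL}; the case $u=v$ is that of a common truck speed.
Table~\ref{tab} lists the derived quantities. For $s=v$, the function $Len_s$
is the function $Len$ of~\cite{LLDL}.

\begin{table}
\caption{Derived notations, for a speed $0<s<v_0$ and a time $w\ge0$.}
\label{tab}
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lp{155pt}}
\hline\hline
Notation & Meaning\\
\hline\hline
$\xz=\frac{\beta a}{\alpha v_0}-\frac{P_0}{\alpha}$ & Travel time without rides.\\
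$T_{ra}=\xz-\frac{a}{v_0}>0$ & Waiting time without rides.\\
$T_{f0}=\frac{P_0}{\beta-\alpha}<\frac{a}{v_0}$ & Longest nonstop flight from time $0$.\\
$T_{mu}=\frac{\beta}{\alpha v_0}$ & Charging time per unit distance flown.\\
$Len_s(w)=\max\big\{0,\frac{\alpha(T_{ra}-w)}{\alpha/s+(\beta-\alpha)/v_0}\big\}$
 & Distance to be ridden at speed $s$ so that a wait of $w$ suffices.\\
$D_s(w)=w+\frac{a-Len_s(w)}{v_0}+\frac{Len_s(w)}{s}$ & Duration of such a trip.\\
$L_{\min}=Len_v(0)$ & Distance to be ridden at speed $v$ to avoid waiting.\\
\hline\hline
\end{tabular}
\end{table}

As in~\cite{LLDL}, the notice $t_i-r_i$ lies in $[0,T_{ra}+T_{f0}]$. Under
\emph{fixed} notice it equals a given number $\dt$ for every ride. Under
\emph{flexible} notice it may be anywhere in this range, and we then put
$\dt=0$ in all formulas. In both settings, notice $\dt$ is permitted, no ride
departs before time $\dt$, and $\dt<\xz$.

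A \emph{journey} is a feasible way of reaching $a$. For a set $U$ of rides,
$\xi(U)$ is the earliest arrival time of a journey that takes exactly these
rides. If a journey flies for a total time $F$ during $[0,T]$, then
\begin{equation}\label{eq:energy}
\beta F\le P_0+\alpha T.
\end{equation}
If the rides of $U$ have total length $\ell$, then a distance of at least
$a-\ell$ must be flown, and \eqref{eq:energy} gives
\begin{equation}\label{eq:saving}
\xi(U)\ge \xz-\ell\, T_{mu}.
\end{equation}
For $U=\varnothing$, the value in Table~\ref{tab} is attained by waiting for
$T_{ra}$ and then flying to $a$.

\textbf{Competitive Ratio.} An online algorithm ALG accepts or rejects each
ride irrevocably at its release, and must take every ride it accepts.
Following~\cite{LLDL}, its cost $\xi_{\rm ALG}$ is $\xi(U)$ for the accepted
set $U$. The offline optimum $\xi_{\rm OPT}$ is the least arrival time of any
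journey on the same input. The competitive ratio of ALG is the supremum of
$\xi_{\rm ALG}/\xi_{\rm OPT}$ over all finite inputs.

\section{Offline Problem and the Ideal Journey}
Suppose that we could design the input ourselves. No truck moves before time
$\dt$, and by~\eqref{eq:energy} the UAV can fly for at most
$(P_0+\alpha\dt)/\beta$ of that period. This forces a wait $W$ and limits its
progress to $x$, where
\begin{equation}\label{eq:W}
W=\max\Big\{0,\ \frac{(\beta-\alpha)\dt-P_0}{\beta}\Big\},
\qquad x=v_0(\dt-W).
\end{equation}
From there, a slow truck should be ridden just long enough to recharge for
the rest of the trip, and a fast truck should be ridden to the end. So we put
\begin{equation}\label{eq:T}
L=\begin{cases}Len_u(W)&\text{if }u<v_0,\\ a-x&\text{if }u\ge v_0,\end{cases}
\qquad T^*=W+\frac{a-L}{v_0}+\frac{L}{u}.
\end{equation}
In particular, $T^*=D_u(W)$ when $u<v_0$.

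\begin{definition}[Ideal journey]
The ideal journey waits at the origin for time $W$, flies to $x$, takes the
ride $(0,\dt,x,x+L,u)$, and flies on to $a$.
\end{definition}

\begin{lemma}\label{lem:ideal}
We have $0<L\le a-x$, and the ideal journey is feasible and arrives at time
$T^*$. No journey, on any input, arrives earlier.
\end{lemma}

\section{Lower Bounds on Competitive Ratios}
The adversary offers the ride of the ideal journey in short consecutive
pieces. As soon as the algorithm accepts a piece, the adversary offers that
piece and all later ones as one long ride, timed to conflict with the
accepted piece. The optimum rides the whole distance $L$, while the algorithm
rides at most one piece.

\begin{theorem}\label{thm:lower}
Under fixed or flexible notice, every deterministic online algorithm has
competitive ratio at least $\xz/T^*$.
\end{theorem}

\begin{corollary}[Theorem~3 of~\cite{LLDL}]\label{cor:lower}
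Under flexible notice, every deterministic online algorithm has competitive
ratio at least
\[
\frac{\xz}{D_v(0)}\;>\;
\frac{\xz-T_{mu}}
{\frac{\lceil L_{\min}\rceil}{v}+\frac{a+1-\lceil L_{\min}\rceil}{v_0}}.
\]
\end{corollary}
\begin{proof}
Use only trucks of speed $v$, and apply Theorem~\ref{thm:lower} with $u=v$
and $\dt=0$. Then $W=0$ and $T^*=D_v(0)=a/v_0+L_{\min}(1/v-1/v_0)$. As
$v<v_0$, this is less than the denominator on the right. \qed
\end{proof}

\section{Online Algorithms with Competitive Analysis}
\subsection{Cautious Algorithms}
Call a deterministic algorithm \emph{cautious} if, having accepted the set
$U$, it accepts a further ride $V$ only when $V$ can be taken together with
$U$ and $\xi(U\cup\{V\})\le\xi(U)$. These are the \emph{ride-compatible} and
\emph{arrival-ahead} tests of~\cite{LLDL}, which both of its algorithms
apply. $\dt$-\textsc{Adaptive} applies a third test, \emph{conditional-start}:
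the ride must begin at least $v_0\dt/2$ ahead of the UAV's default position.
The third test plays no part in the analysis.

\begin{theorem}\label{thm:upper}
Under fixed or flexible notice, every cautious algorithm has competitive
ratio exactly $\xz/T^*$, which is optimal among deterministic algorithms.
In particular, this holds for $\dt$-\textsc{Adaptive} and
\textsc{MyopicHitching} for every fixed $\dt\in[0,T_{ra}+T_{f0}]$.
\end{theorem}
\begin{proof}
The value $\xi(U)$ starts at $\xz$ and never increases, so
$\xi_{\rm ALG}\le\xz$. Lemma~\ref{lem:ideal} gives $\xi_{\rm OPT}\ge T^*$.
Hence the ratio is at most $\xz/T^*$, and Theorem~\ref{thm:lower} matches
this. \qed
\end{proof}

\subsection{The Stated Bound for $\dt$-\textsc{Adaptive}}
Theorem~5 of~\cite{LLDL} asserts that, under fixed notice, the ratio of
$\dt$-\textsc{Adaptive} is at most
\begin{equation}\label{eq:old}
\frac{\xz}{D_v(\dt/2)}=
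\frac{\xz}{\frac{\dt}{2}+\frac{a-Len_v(\dt/2)}{v_0}+\frac{Len_v(\dt/2)}{v}}.
\end{equation}
For $u=v$, this is our formula with $\dt/2$ in place of the forced wait $W$.

\begin{corollary}\label{cor:upper}
The bound~\eqref{eq:old} holds if and only if $T^*\ge D_v(\dt/2)$. For trucks
of common speed $v$, this is equivalent to
\begin{equation}\label{eq:range}
\dt=0\quad\text{or}\quad(\beta-2\alpha)\dt\ge2P_0.
\end{equation}
If \eqref{eq:range} fails, then no deterministic algorithm
achieves~\eqref{eq:old}, whatever $u$ is.
\end{corollary}
\begin{proof}
The first claim is immediate from Theorem~\ref{thm:upper}. For $u=v$ we have
$T^*=D_v(W)$. The continuous function $D_v$ is strictly increasing, since its
slope is $\beta v/(\alpha v_0+(\beta-\alpha)v)$ before $T_{ra}$ and $1$
after. So the condition reads $W\ge\dt/2$, which by~\eqref{eq:W}
is~\eqref{eq:range}. For the last claim, use only trucks of speed $v$ and
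apply Theorem~\ref{thm:lower}. \qed
\end{proof}

For instance, with a common speed, $P_0=0$ and $\beta\ge2\alpha$, the
bound~\eqref{eq:old} holds for every $\dt$ in the range. Its failure for
other parameters can be checked without any of our results.

\begin{example}\label{ex}
Let $\alpha=1$, $\beta=3$, $v_0=2$, $u=v=1$, $P_0=20$, $a=100$ and $\dt=8$.
Then $\xz=130$, $Len_v(4)=38$ and $D_v(4)=73$, so \eqref{eq:old} equals
$130/73<1.79$. Release
\[
V_1=(0,\,8,\,16,\,17,\,1)\quad\text{and}\quad V_2=(0.5,\,8.5,\,17,\,57,\,1).
\]
The UAV can reach $V_1$ on time with energy $4$. This ride begins
$16\ge v_0\dt/2$ ahead of the UAV, and $\xi(\{V_1\})=128.5<130$. So
$\dt$-\textsc{Adaptive} accepts it, and is still aboard when $V_2$ departs.
An offline journey boards $V_2$ with energy $3$, leaves it at time $48.5$
with energy $43$, and reaches $a$ at time $70$ with energy $0$. The ratio is
at least $128.5/70>1.83$. The argument in~\cite{LLDL} charges the optimum a
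wait of $\dt/2$, whereas this journey never waits.
\end{example}

\section{Concluding Remarks}
In this model, the optimal deterministic competitive ratio is the travel time
without trucks divided by the duration of the ideal journey. Even the
algorithm that rejects every ride is cautious, and hence optimal. Longer
notice thus improves the ratio only by delaying the offline optimum. Our
lower bound relies on irrevocable acceptance and on arbitrarily short rides,
both of which belong to the model of~\cite{LLDL}. We make no claim of
optimality when rides can be cancelled or have a prescribed minimum length,
and these variants seem the natural place to compare hitching strategies.

\appendix
\section{Proof of Lemma~\ref{lem:ideal}}
\begin{proof}
\textbf{Feasibility.} From \eqref{eq:W} and $\dt\le T_{ra}+T_{f0}$ we get
$0\le W\le\dt$ and $\beta W\le(\beta-\alpha)T_{ra}$, so $W<T_{ra}$. Also
$\beta W\ge(\beta-\alpha)\dt-P_0$, which rearranges to the first inequality
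in
\begin{equation}\label{eq:first}
(\beta-\alpha)\frac{x}{v_0}\;\le\;P_0+\alpha W\;<\;P_0+\alpha T_{ra}
\;=\;(\beta-\alpha)\frac{a}{v_0}.
\end{equation}
Hence $x<a$, and the ideal journey reaches $x$ at time $\dt$ with nonnegative
energy. If $u\ge v_0$, it rides from there to $a$. If $u<v_0$, then
$L=Len_u(W)>0$, and the definition of $Len_u$ says that
\begin{equation}\label{eq:second}
(\beta-\alpha)\frac{a-L}{v_0}=P_0+\alpha W+\alpha\frac{L}{u}.
\end{equation}
Comparison with~\eqref{eq:first} gives $x\le a-L$. Moreover,
\eqref{eq:second} says that the energy falls to exactly $0$ at the end of the
final flight. So the journey is feasible, and its duration is $T^*$
by~\eqref{eq:T}.

\textbf{Optimality.} Consider any journey, with arrival time $T$ and total
flying time $F$. We have $T\ge\dt$, since the journey either takes a ride or
lasts at least $\xz$. During $[0,\dt]$ it cannot ride, and
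by~\eqref{eq:energy} it flies for at most $\dt-W$. So it waits for at least
$W$, and at time $\dt$ it is not beyond $x$. If $u\ge v_0$, this already
gives $T\ge\dt+(a-x)/u=T^*$. If $u<v_0$, note that it rides for at most
$T-W-F$, so by~\eqref{eq:energy},
\[
a\;\le\;v_0F+u(T-W-F)\;\le\;u(T-W)+(v_0-u)\frac{P_0+\alpha T}{\beta}.
\]
The ideal journey makes both inequalities tight: it waits exactly $W$, moves
only forward, rides at speed $u$, and ends with no energy. The right-hand
side is strictly increasing in $T$, so $T\ge T^*$. \qed
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
Fix an integer $m\ge1$, and put $\ell=L/m$ and $h=\ell/u$. For $0\le j<m$
define a short ride and a long ride, both with notice $\dt$:
\begin{align*}
S_j&=\big(jh,\ \ \dt+jh,\ \ x+j\ell,\ \ x+(j+1)\ell,\ \ u\big),\\
R_j&=\big(jh+\tfrac h2,\ \ \dt+jh+\tfrac h2,\ \ x+j\ell,\ \ x+L,\ \ u\big).
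\end{align*}
Release $S_0,S_1,\dots,S_{m-1}$ in turn for as long as ALG rejects them. If
ALG accepts $S_j$, release $R_j$ and nothing more.

The ride $R_j$ departs when $S_j$ is half over, so ALG cannot take both.
Thus ALG takes at most one ride, of length $\ell$, and \eqref{eq:saving}
gives $\xi_{\rm ALG}\ge\xz-\ell\,T_{mu}$.

Offline, the UAV follows the ideal journey. If ALG accepted nothing, it does
so on $S_0,\dots,S_{m-1}$. Otherwise it takes $S_0,\dots,S_{j-1}$, pauses for
$h/2$, and continues on $R_j$. The pause only adds energy, so
Lemma~\ref{lem:ideal} gives $\xi_{\rm OPT}\le T^*+h/2$. The competitive ratio
is therefore at least
\[
\frac{\xz-\ell\,T_{mu}}{T^*+h/2},
\]
which tends to $\xz/T^*$ as $m\to\infty$. \qed
\end{proof}
\end{document}
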